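# The Computational Cost of a Universal Finite-State Source

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tree sources admit an efficient universal source whose model cost is set by an irreducible collection of parameters. We ask whether the same holds for sources generated by finite-state machines, over a fixed alphabet and observed through a single sequence. Assuming that noisy parity is subexponentially hard, irreducibility does not suffice. We construct binary sources whose conditional probabilities all differ by inverse polynomial amounts, and whose output cannot be efficiently distinguished from coin tossing. With restarts, these same sources are learnable in polynomial time. In the other direction, we construct a polynomial-time source whose mean redundancy for a $K$-state machine over $d$ letters is at most $\frac{K(d-1)}{2}\log n+\Gamma$, for all but a fraction $\delta$ of the parameter vectors. The overhead $\Gamma$ is polynomial in $K/\delta$ for every planar machine. For $\delta=1/K$ it is polynomial for all but a fraction $1/K$ of all machines. For every machine it is $(4K/\delta)^{O(\log\log(4K/\delta))}$.**

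***Index Terms*—Universal coding, finite-state sources, irreducible parameterization, noisy parity, synchronization, method of types.**

## I. Introduction

A SOURCE generated by a finite-state machine (FSM) draws each symbol from a distribution attached to its current state, and the symbol determines the next state. With $K$ states and $d$ letters there are $K(d-1)$ parameters. A universal source $Q$ should therefore satisfy, for a data-generating source $P$,

$$E\log\frac{P(X^n)}{Q(X^n)}\le\frac{K(d-1)}{2}\log n+\Gamma, \tag{1}$$

where the first term is the model cost of [2]. We call $\Gamma$ the *overhead*. It does not depend on $n$, but it determines how much data is needed before (1) is useful.

Weinberger, Rissanen, and Feder [1] obtained such a bound for tree sources with a practical algorithm. They stressed that states with identical conditional distributions should be pooled, so that the parameterization is irreducible. They set general machines aside because too many transition maps would have to be searched. Exhaustive mixing or selection does give the right first term [3], [4], but there are $K^{dK}$ maps. The dynamic program of [5], which also covers hidden Markov sources, takes time $n^{O(K^2+Kd)}$. The question of this paper is when the search can be avoided.

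It cannot always be avoided, since Kearns *et al.* [6] embedded the noisy parity problem in a small machine. Their machine, however, is highly reducible: nearly all of its states toss a fair coin. Once the states are distinguishable by an inverse polynomial margin, state-merging algorithms run in polynomial time [7], [8], provided the data are independent strings from one initial state. For a single sequence, an observer who knows the machine synchronizes to its state exponentially fast [9]. These facts suggest that equal parameters are the only computational obstacle.

Our first result shows that they are not. We give machines in which every two states have noticeably different next-symbol distributions and every state is visited often, yet which are as hard to detect as noisy parity. The obstacle is that the state cannot be found without the machine, nor the machine without the state. The construction rests on an identity by which a small register cancels, exactly, arbitrary state-dependent biases over a whole block. Moment matching for mixtures of product distributions has been used for lower bounds before [12]. Here the biases may depend on the path, and the register must be refreshed deterministically from the visible output.

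Our second result shows that such parameters are exceptional. A single polynomial-time source attains (1) for most parameter vectors, with polynomial overhead for planar machines and for most machines, and with slightly superpolynomial overhead for all machines. No restart, synchronizing word, or mixing condition is needed. The closest earlier results we know concern automata with random *visible* state labels [10], and hidden Markov sources with random sparse emissions, well-conditioned transitions, and few short cycles [11]. We have not proved polynomial overhead for every transition map, and our polynomials are too large for practical use.

Section II fixes the setting, and Section III defines the universal source. Section IV states the results, and Section V applies them to compare one sequence with many. The proofs are in the appendixes.

## II. Finite-State Sources

Let $A$ be an alphabet of $d\ge2$ letters, with a distinguished letter $a_0$. Logarithms are binary, except for $\ln$. A machine consists of a set $S$ of $K$ states, a map $f:S\times A\to S$, extended to words in the usual way, and an initial state $s_0$. Distributions $\theta_s$ on $A$ define a source by

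$$P(a\mid x^t)=\theta_{s_t}(a),\qquad s_t=f(s_0,x^t).$$

We write $P_s(w)$ for the probability of the word $w$ from state $s$, and $\vartheta_s=\theta_s(a_0)$. The source is *$\mu$-separated* if $|\vartheta_s-\vartheta_{s'}|\ge\mu$ for all $s\ne s'$. This is a quantitative form of irreducibility. A source $Q$ is *polynomial-time* if $Q(x^n)$ is a rational number computable in time $n^{O(1)}$.

For a machine $G$ with $k$ states, let $P_G$ assign the conditional probability $(n(a|s)+1/2)/(n(s)+d/2)$, where the counts start at zero. By [8], for every source $P$ on $G$ and every word $w$ of length at most $n$,

$$\log\frac{P(w)}{P_G(w)}\le k\Big(\frac{d-1}{2}\log n+c_d\Big), \tag{2}$$

where $c_d$ depends only on $d$.

A *noisy parity sample* of dimension $m$ is a uniform $y\in\{0,1\}^m$ together with the value at $y$ of a secret linear form, flipped with probability $1/4$. In a *null sample* the label is an independent fair bit. Corollary 1 uses the following standard assumption. The best known algorithm takes time $2^{O(m/\log m)}$ [13].

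*Assumption:* For some $\alpha>0$, no randomized algorithm running in time $2^{m^\alpha}$ distinguishes noisy parity samples with a uniform secret from null samples, with advantage $1/2$, for infinitely many $m$.

We also need a small family of sets of words. Suppose that the path of a nonempty word $w$ from $s$ emits $v_q$ symbols from each state $q$. Its *volume* is

$$\mathrm{vol}_s(w)=\prod_q(1+v_q).$$

The volume exceeds $|w|$, and one more symbol at most doubles it. The *shape* of the path is the rooted, letter-labeled graph of the transitions it uses, up to isomorphism. The *type* of $w$ from $s$ is the set of words whose paths from $s$ use each transition as often as $w$ does and end with the same transition. On a type, both $P_s$ and the final state are constant. A type is specified by a shape, its edge counts, and a last edge, without reference to the rest of the machine.

For $r\ge2$, call a shape *$r$-simple* if it has at most $r$ vertices and either is planar or has at most $r/\log r$ edges outside a spanning tree. Let $\mathcal T_r$ consist of all types of volume less than $2^r$ with an $r$-simple shape. Then

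$$|\mathcal T_r|=2^{O(r)}. \tag{3}$$

To see this, number the vertices in breadth-first order. Declaring each transition absent, a tree edge, or another edge gives at most $3^{dr}$ choices. The targets of $r/\log r$ other edges give at most $2^r$ more. In the planar case there are $2^{O(r)}$ underlying simple graphs [15], each carrying at most $r\prod_v(\deg v+2)^d\le r8^{dr}$ shapes. Finally, the at most $dr$ edge counts have product below $2^{dr}$, so they can be written in $O(dr)$ bits.

The family can be generated edge by edge in time $2^{O(r)}$. The words of one type having a prefix in two other given types can also be counted in time $2^{O(r)}$, by dynamic programming over the remaining edge counts.

## III. A Universal Finite-State Source

The source has three parts. Signals try to mark times at which the machine is in one particular state. Learners turn signals into candidate machines. A mixture combines the candidates. The signals are driven by the earlier forecasts of $Q$ itself, which directs them to the places where $Q$ makes errors.

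For an integer $M$, put $\mu=1/M$. Let the *label* $\ell_t$ be the multiple of $\mu/4$ nearest to $Q(a_0\mid x^t)$.

*Signals.* A *label signal* is a set of times $\{t\ge t_0:\ell_t=\ell\}$.

A *filtered signal* is specified by a trigger, a type $H\in\mathcal T_r$, and an integer $D$. A *trigger* is either the set of all $t\ge t_0$, or the set of those $t\ge t_0$ at which $(\ell_{t-1},x_t,\ell_t)$ equals a given triple. A window starts at the first trigger time and at every $2^r$th trigger time thereafter. The window starting at $t$ contains the word $x_{t+1}x_{t+2}\cdots$ of the same length as the words of $H$. The windows are disjoint.

Put $B=|\mathcal T_r|^2$. For $T,T'\in\mathcal T_r$, the words of $H$ having a prefix in $T\cap T'$ form a *cell*. Each nonempty cell $C$ has a cost $\beta(C)=|C|/|H|$ and a weight $y(C)$, initially $1/(4B)$. The word $w$ in a window is *accepted* if

$$w\in H\quad\text{and}\quad\sum_{C\ni w}y(C)<1. \tag{4}$$

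On acceptance, the last time of the window joins the signal, and the weight of each $C\ni w$ is multiplied by $1+1/(4D\beta(C))$. The filter stops after $D$ acceptances. This update is adapted from online set cover [16].

*Learners.* A learner, specified by a signal and an integer $h$, performs state merging as in [7], [8], treating signal times as restarts. Its graph begins as one unlabeled root without edges. It keeps a bin for each pair of a vertex and a letter. After reading $x_t$ it does the following.

1) Put $x_t$ into every bin flagged at time $t-1$. When bin $(v,a)$ receives its $h$th symbol, compute the frequency of $a_0$ in it. Draw the edge $(v,a)$ to the first vertex whose label is within $\mu/2$ of that frequency. If there is none, draw it to a new vertex labeled with that frequency.
2) Move every token along its $x_t$-edge. If that edge is missing, remove the token and flag the corresponding bin.
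3) If $t$ belongs to the signal, place a token on the root.

A graph is made into a machine by directing its missing edges to the root.

*The mixture.* The list $\mathcal L_u$ contains the one-state machine and all machines with $k$ states, where $k^{dk}\le u$. It also contains every machine held at any time up to $u$ by a learner whose parameters $M,t_0,2^r,D,h$ are at most $u$. Each machine is listed with each possible initial state. With $\pi_u=(u+1)^{-2}$ and $Q(x^0)=1$, define

$$Q(x^n)=\sum_{u=0}^{n-1}Q(x^u)\,\pi_u\prod_{t=u+1}^{n-1}(1-\pi_t)\;\frac1{|\mathcal L_u|}\sum_{G\in\mathcal L_u}P_G(x_{u+1}\cdots x_n). \tag{5}$$

This is a switching mixture in the manner of [17]. Summing over $x_n$ gives $Q(x^{n-1})$, so $Q$ is a source. The definition is not circular, because $\mathcal L_u$ uses only $x^u$ and forecasts made before time $u$.

By (3), the lists have polynomial size and are computed in polynomial time. The terms of (5) have the common denominator $\prod_{u<n}(u+1)^2|\mathcal L_u|(2u+d)!$, which has polynomially many digits. Hence $Q$ is polynomial-time. Since $\prod_{t\ge1}(1-\pi_t)=1/2$,

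$$Q(x_{u+1}\cdots x_n\mid x^u)\ge\frac{P_G(x_{u+1}\cdots x_n)}{2(u+1)^2|\mathcal L_u|},\qquad G\in\mathcal L_u. \tag{6}$$

## IV. Main Results

The first theorem is an unconditional reduction.

*Theorem 1:* Let $k$ divide $m$, with $16m^3\le2^k\le m^4$. There is a $\mu\ge m^{-O(1)}$ and, for each nonzero linear form on $\{0,1\}^m$, a binary FSM source with at most $m^9$ states, such that the following hold.

a) The source is $\mu$-separated, and $\mu\le|\vartheta_s-1/2|\le1/4$ for every $s$.

b) Any state is reached from any other within $3m$ steps with probability at least $1/(4m^8)$. For $t\ge2m$, the state $s_t$ is determined by $t \bmod m$ and the last $2m$ symbols.

c) An algorithm that does not know the form runs in expected time polynomial in $m$ and $n$ and outputs $n$ bits. Given noisy parity samples for the form, its output has exactly the law of the source, started in a random state. Given null samples, its output is exactly uniform.

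*Corollary 1:* Under the Assumption there is an $\epsilon>0$ with the following property. For every polynomial-time source $Q$ and all large $K$, there is a $K^{-O(1)}$-separated binary source $P$ with at most $K$ states, and a length $n$, such that

$$E\log\frac{P(X^n)}{Q(X^n)}>\frac K2\log n+2^{K^\epsilon}.$$

Thus irreducibility does not bring the overhead down even to $2^{K^{o(1)}}$. The key to Theorem 1 is a table of distinct biases that cancel exactly.

*Lemma 1:* Let $k,m$ be as in Theorem 1, and let $\mathbb F$ be the field with $N=2^k$ elements. In expected polynomial time one can find rational numbers $b(j,z,c)$, for $0\le j<m$ and $z,c\in\mathbb F$, with two properties. First, for some $\mu\ge m^{-O(1)}$, any two entries differ by at least $2\mu$, and $2\mu\le|b|\le1/(4mN^2)$. Second, for all $c_0,\ldots,c_{m-1}\in\mathbb F$ and all signs $e_j=\pm1$,

$$\frac1N\sum_{z\in\mathbb F}\ \prod_{j=0}^{m-1}\big(1+e_j\,b(j,z,c_j)\big)=1. \tag{7}$$

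For the second theorem, let the $\theta_s$ be drawn independently, each with a density at most $\phi$ relative to the uniform distribution on the simplex. The case $\phi=1$ measures fractions of the parameter space. Larger $\phi$ covers random perturbations, of fixed size, of arbitrary parameters. Implied constants depend only on $d$ and $\phi$.

*Theorem 2:* Let $Q$ be the source (5). Fix a machine with $K\ge2$ states and $0<\delta<1$, and put $R=4K/\delta$. For all $\theta$ outside a set of probability at most $\delta$, inequality (1) holds for every $n$, with

a) $\Gamma=R^{O(1)}$, if the undirected graph of $f$ is planar;

b) $\Gamma=K^{O(1)}$, if $\delta=1/K$ and $f$ lies outside a fraction $1/K$ of all maps $S\times A\to S$;

c) $\Gamma=R^{O(\log\log R)}$, for every $f$.

For these $\theta$, inequality (1) also holds without the expectation, simultaneously for all $n$, with $P$-probability at least $1-2^{-K}$.

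The proof uses a property of most parameters that goes beyond separation: two paths either merge or become statistically distinct while their volumes are still polynomial. For an integer $W\ge1$ and states $s\ne s'$, consider the words at which $\max(\mathrm{vol}_s,\mathrm{vol}_{s'})$ first reaches $2^W$. Let $\mathcal W(s,s')$ consist of those among them with $f(s,w)\neq f(s',w)$, and put

$$\Omega(s,s')=\sum_{w\in\mathcal W(s,s')}\sqrt{P_s(w)P_{s'}(w)}.$$

*Lemma 2:* There is a $\gamma=\gamma(d,\phi)>0$ such that $E_\theta\,\Omega(s,s')\le2\cdot2^{-\gamma W}$ for every machine and all $s\ne s'$.

## V. An Application: One Sequence Versus Many

Suppose that an observer may restart a source of Theorem 1 from a fixed state every $4m$ symbols. By a) the states are distinguishable, and by b) each transition occurs in a given run with inverse polynomial probability. State merging [7], [8] then recovers the machine in polynomial time. The learner of Section III also does so, with the restart times as its signal, by the first part of the proof of Lemma 4 below.

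Now give the observer one uninterrupted sequence. By c) and the Assumption, no polynomial-time procedure can even tell that the data are compressible. Restarts therefore change the cost of learning from polynomial to $2^{K^{\Omega(1)}}$, although the source returns to its starting state by itself in polynomial expected time.

Finite memory does not remove the difficulty. Attach to each bit a flag marking the ends of the blocks of length $m$. By b), the resulting four-letter source has memory at most $2m$. Its states still have separated distributions, and c) still holds for the bits. Some of its conditional probabilities are zero. Thus the guarantee of [1], which is stated in terms of the leaves of a tree, has no efficient counterpart with polynomial overhead in the number of states of an irreducible finite-memory machine.

## Appendix I
## Proof of Lemma 1

Number the elements of $\mathbb F$ from $1$ to $N$, and let $g_z$ be the number of $z$ divided by $N$. Partition $\mathbb F$ into $Z_0,\ldots,Z_{m-1}$ by the residue of this number modulo $m$. Let $\mathcal P$ be the space of polynomials of degree less than $m$, with the supremum norm on $[0,1]$.

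Delete at most two elements from $Z_i$. Every point of $[0,1]$ is still within $3m/N$ of a remaining node $g_z$, $z\in Z_i$. Markov's polynomial inequality $\|p'\|\le2m^2\|p\|$ and the bound $N\ge16m^3$ give

$$\|p\|\le2\max|p(g_z)|,\qquad p\in\mathcal P,$$

the maximum being over the remaining nodes. By duality, a functional of norm at most $a$ on $\mathcal P$ is a combination of evaluations at these nodes, with coefficients of total modulus at most $2a$. For a rational functional, linear programming finds rational coefficients.

Apply this first to

$$\Lambda(p)=-\sum_{z\in\mathbb F}\int_0^{g_z}p(g)\,dg,$$

whose norm is at most $N$. We obtain a vector $w=w^0$, with entries of modulus at most $2N$, satisfying

$$\sum_{z\in Z_i}w_z\,p(g_z)=\Lambda(p)\qquad\text{for all } i \text{ and all } p\in\mathcal P. \tag{A1}$$

Next, for distinct $z,z'$ in the same $Z_i$, represent evaluation at $g_z$ using the other nodes of $Z_i$, omitting $z'$. This gives a solution $v^{z,z'}$ of the homogeneous version of (A1) that equals $1$ at $z$, equals $0$ at $z'$, and has entries of modulus at most $2$. So (A1) holds for every

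$$w=w^0+\sum t_{z,z'}v^{z,z'},\qquad 0<t_{z,z'}\le1.$$

With further parameters $0<\eta_{j,c}\le1$, define

$$h(j,z)=g_z+w_z\mathbf 1\{z\in Z_j\},\qquad b(j,z,c)=\frac{\eta_{j,c}\,h(j,z)}{12mN^4}.$$

Since $|h|\le1+2N+2N^2\le3N^2$, the upper bound on $|b|$ holds.

To prove (7), put $y_j=e_j\eta_{j,c_j}/(12mN^4)$ and

$$L(g)=\prod_j(1+y_jg),\qquad L_i(g)=y_i\prod_{j\ne i}(1+y_jg).$$

Then $L_i\in\mathcal P$ and $\sum_iL_i=L'$. For $z\in Z_i$, the product in (7) equals $L(g_z)+w_zL_i(g_z)$. By (A1), its sum over $z$ is

$$\sum_zL(g_z)+\Lambda(L')=\sum_zL(g_z)-\sum_z\big(L(g_z)-L(0)\big)=N.$$

It remains to separate the entries. Consider at most $J$ affine functions, each of which either is a constant of modulus at least $a$ or has a variable with a coefficient of modulus at least $a$. Choose the variables independently and uniformly from the multiples of $1/(2J)$ in $(0,1]$. Given the other variables, at most one value of the designated variable makes the modulus less than $a/(4J)$. Hence, with probability at least $1/2$, all the functions have modulus at least $a/(4J)$.

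Apply this to $h(j,z)$ and $h(j,z)-h(j,z')$, $z\ne z'$, as functions of the $t$'s. Such a function has a coefficient $\pm1$ if one of its arguments lies in $Z_j$. Otherwise it is a nonzero multiple of $1/N$. So all these quantities can be made at least $m^{-O(1)}$ in modulus.

With the $t$'s fixed, apply the same observation to the entries $b$ and their pairwise differences, as functions of the $\eta$'s. Each has a coefficient of modulus at least $m^{-O(1)}$. Both random choices can be checked and repeated if they fail. ∎

## Appendix II
## Proof of Theorem 1 and Corollary 1

*The machine.* Identify $\{0,1\}^m$ with $\mathbb F^{m/k}$ by a binary linear isomorphism. Let $\langle\cdot,\cdot\rangle$ be the standard $\mathbb F$-bilinear form, and let $\chi(a)=(-1)^{\mathrm{Tr}\,a}$. Every binary linear form is $y\mapsto\mathrm{Tr}\langle\sigma,y\rangle$ for a unique $\sigma$. Fix $\sigma\ne0$. For a block $x\in\{0,1\}^m$, let $x_{\le j}$ be $x$ with all bits after the $j$th set to zero.

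The states are triples $(j,z,c)$. Here $j$ is the number of bits already emitted in the current block $x$, the accumulator is $c=\langle\sigma,x_{\le j}\rangle$, and the register is $z=\langle\sigma,x'\rangle$, where $x'$ is the preceding block. Each bit updates $j$ and $c$ deterministically. At the end of a block, the accumulator is moved into the register and cleared. We keep only the triples that can occur. State $(j,z,c)$ emits the bit $a$ with probability

$$\tfrac12\big(1+(-1)^ab(j,z,c)\big).$$

There are at most $mN^2\le m^9$ states, and Lemma 1 gives a).

From any state, each word of length $j\le m$ has probability at least $2^{-j-1}$. To reach $(j,z,c)$, finish the current block, emit a block giving $z$, and emit a prefix giving $c$. Each of the last two steps has probability at least $1/(2N)$. This proves the first claim of b), and the second is clear from the definition.

*The block kernel.* The probability of block $x$ after block $x'$ is $2^{-m}\Delta(x|x')$, where

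$$\Delta(x|x')=\prod_{j=0}^{m-1}\Big(1+(-1)^{x_{j+1}}\,b\big(j,\langle\sigma,x'\rangle,\langle\sigma,x_{\le j}\rangle\big)\Big).$$

Write $b(j,z,c)=\sum_{u,v\in\mathbb F}\hat b_j(u,v)\chi(uz+vc)$. The bound on $|b|$ gives $\sum_{u,v}|\hat b_j(u,v)|\le1/(4m)$.

Expand the product. A term $\tau$ chooses a set $J$ of positions and a pair $(u_j,v_j)$ for each $j\in J$. Put

$$\omega_\tau=\prod_{J}\hat b_j(u_j,v_j),\quad u_\tau=\sum_Ju_j,\quad v_\tau(x)=\sum_Jv_jx_{\le j},\quad e_\tau(x)=\prod_J(-1)^{x_{j+1}}.$$

The terms with $u_\tau=0$ add up to the average of the product over the register, which is $1$ by (7). Therefore

$$\Delta(x|x')=1+\sum_{\tau:\,u_\tau\ne0}\omega_\tau e_\tau(x)\,\chi\big(\langle\sigma,\;u_\tau x'+v_\tau(x)\rangle\big), \tag{A2}$$

and

$$\sum_{\tau:\,J\ne\emptyset}|\omega_\tau|\le e^{1/4}-1<\tfrac12. \tag{A3}$$

In each remaining term, the map $x'\mapsto u_\tau x'+v_\tau(x)$ is a bijection that can be computed without $\sigma$. This lets us generate the source backward in time.

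*The simulation.* Given $x$, select each $\tau$ with $J\ne\emptyset$ with probability $2|\omega_\tau|$. With the probability left over by (A3), select nothing. This takes expected polynomial time, since the weights are products: draw the least element of $J$, and then treat the later positions independently. If nothing is selected, or if $u_\tau=0$, output a uniform $x'$.

Otherwise, draw samples until one has the label $a$ for which $(-1)^a$ is the sign of $\omega_\tau e_\tau(x)$. Labels are fair bits, so two draws are needed on average. Let $y$ be the vector of that sample, and output

$$x'=u_\tau^{-1}\big(y-v_\tau(x)\big).$$

For noisy parity samples, the density of $y$ relative to the uniform law is $1+\frac12(-1)^a\chi(\langle\sigma,y\rangle)$. Averaging over the selection, the density of $x'$ is exactly (A2). For null samples, $x'$ is uniform and independent of $x$.

Now draw a uniform block $X_l$, where $l=\lceil n/m\rceil$, and generate $X_{l-1},\ldots,X_0$ in turn by this rule. With noisy parity samples the joint density is $\prod_{i=1}^l\Delta(X_i|X_{i-1})$. This is also the density obtained by drawing $X_0$ uniformly and running the source forward. So $X_1\cdots X_l$ is the output from the state $(0,z,0)$ with $z$ uniform. With null samples the blocks are independent and uniform. This proves c). ∎

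*Proof of Corollary 1:* Let $m_0=\lfloor K^{1/9}/2\rfloor$. Take the least $k$ with $2^k\ge128m_0^3$, and the least multiple $m\ge m_0$ of $k$. For large $K$ we have $m\le2m_0$, and Theorem 1 applies. Samples of dimension $m_0$ are padded with fair bits.

Put $n=2^{\lfloor m_0^{\alpha/2}\rfloor}$. Consider the test that runs the simulation and accepts if $Q(X^n)\ge10\cdot2^{-n}$. With null samples it accepts with probability at most $1/10$.

Suppose that every source $P$ given by the construction, from every initial state, has mean redundancy at most $n\mu^2/200$ at length $n$. The negative part of $\log(P/Q)$ has mean at most $1$. Hence

$$\log\frac{P(X^n)}{Q(X^n)}\le\frac{n\mu^2}{20}+10$$

with probability at least $9/10$. Also $(\sqrt{1+b}+\sqrt{1-b})/2\le1-b^2/8$, so

$$E\,\big(2^nP(X^n)\big)^{-1/2}\le2^{-n\mu^2/8}.$$

Thus $\log(2^nP(X^n))\ge n\mu^2/8$, except with probability $2^{-n\mu^2/16}$. For large $K$, the test therefore accepts noisy parity samples with probability at least $4/5$ whenever the secret is nonzero.

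Cut off at a hundred times its expected running time, the test has advantage above $1/2$ and takes time less than $2^{m_0^\alpha}$. By the Assumption this is possible for only finitely many $K$. For all other large $K$, some source has mean redundancy above $n\mu^2/200$. This exceeds $\frac K2\log n+2^{K^\epsilon}$ with $\epsilon=\alpha/20$. ∎

## Appendix III
## Proof of Lemma 2

Put $I(w)=E_\theta\sqrt{P_s(w)P_{s'}(w)}$. Let $V_q(w)$ be the total number of symbols that the two paths emit from $q$. Let $\tilde E$ denote expectation under the prior reweighted by $\sqrt{P_s(w)P_{s'}(w)}$. The $\theta_q$ remain independent under $\tilde E$.

If the two paths end in states $q\ne q'$, the Cauchy–Schwarz inequality gives

$$\sum_a\frac{I(wa)}{I(w)}=\sum_a\tilde E\sqrt{\theta_q(a)}\;\tilde E\sqrt{\theta_{q'}(a)}\le\sqrt{\kappa_q\kappa_{q'}},\qquad \kappa_q=\sum_a\Big(\tilde E\sqrt{\theta_q(a)}\Big)^2.$$

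Suppose that always $\kappa_q\le\bar\kappa(V_q)$, and put

$$\Phi(w)=\prod_q\ \prod_{0\le j<V_q(w)}\bar\kappa(j)^{-1/2}.$$

Then $\sum_aI(wa)\Phi(wa)\le I(w)\Phi(w)$ as long as the paths have not merged. The set $\mathcal W(s,s')$ is finite and prefix-free, and the paths are unmerged at every prefix of its words. Hence

$$\sum_{w\in\mathcal W(s,s')}I(w)\Phi(w)\le1. \tag{A4}$$

*The uniform prior.* Under $\tilde E$, the law of $\theta_q$ is Dirichlet, with parameters $\alpha_a\ge1$ whose sum is $\bar\alpha=d+V_q/2$. So $\tilde E\sqrt{\theta_q(a)}=g(\alpha_a)/g(\bar\alpha)$, where $g(y)$ is the ratio of the gamma function at $y+1/2$ and at $y$. For $y\ge1$,

$$y-\tfrac14\le g(y)^2\le y-\tfrac15.$$

Indeed, $g(y)^2/(y-b)$ tends to $1$, and its change from $y$ to $y+1$ has the sign of $y(1/4-b)-b/4$. That sign is negative for $b=1/4$ and nonnegative for $b=1/5$. It follows that

$$\kappa_q\le\frac{\bar\alpha-d/5}{\bar\alpha-1/4}\le1-\frac{3d}{40\bar\alpha}\le\exp\Big(-\frac3{40(V_q+1)}\Big).$$

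Thus $\Phi(w)\ge\prod_q(1+V_q)^{3/80}\ge2^{W/30}$ on $\mathcal W(s,s')$, and (A4) gives $\sum I(w)\le2^{-W/30}$.

*A general prior.* Put $\nu=W/(60\log(2\phi))$. Consider first the words on which the two paths together emit from fewer than $\nu$ states. For these, $I(w)$ is at most $\phi^\nu\le2^{W/60}$ times its value under the uniform prior. They contribute at most $2^{-W/60}$.

For the other words, note that $\kappa_q=1-\sum_a\mathrm{Var}\sqrt{\theta_q(a)}\le1$. Under the prior, $\sqrt{\theta_q(a_0)}$ has density at most $2\phi d$, so its variance is at least $1/(48\phi^2d^2)$. We may therefore take $\bar\kappa(0)=1-1/(48\phi^2d^2)$ and $\bar\kappa(j)=1$ for $j>0$. By (A4), these words contribute at most $\bar\kappa(0)^{\nu/2}$. ∎

## Appendix IV
## Proof of Theorem 2

Put $M=\lceil4\phi dK^2/\delta\rceil$, $\mu=1/M$, and $n_*=2^M$. Then $n_*\ge K^{dK}$. Each $\vartheta_s$ has density at most $\phi d$, so the source is $\mu$-separated except with probability $\delta/4$. Assume that it is.

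We use four concentration statements, marked (E1)–(E4). Each is needed for $n_*^{O(1)}$ choices of parameters, and each instance fails with probability at most $2e^{-\lambda}$. Choose $\lambda=O(M)$ so large that all of them hold together with probability at least $1-1/n_*$. By (3), we may also require $\lambda\ge\ln(4B)$ whenever $2^r\le n_*$. We work on this event until the final paragraph.

Call an interval of times $[u,v]\subset[0,n_*)$ *tracked* if some $G\in\mathcal L_u$ with at most $K+1$ states, started at time $u$, has the property that $s_t$ is a fixed function of the state of $G$ throughout $[u,v]$. Single times are tracked. So are subintervals of tracked intervals, because the lists increase and contain all initial states. By (2) and (6), on a tracked interval

$$\sum_{t=u}^{v}\log\frac{\theta_{s_t}(x_{t+1})}{Q(x_{t+1}\mid x^t)}\le\rho,\qquad\rho=O(M^2). \tag{A5}$$

A label $\ell$ is within $\mu/4$ of $\vartheta_s$ for at most one state $s$. Write $[\ell]$ for this state when it exists. Call time $t$ *right* if $[\ell_t]=s_t$, and *wrong* otherwise.

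*Lemma 3:* A tracked interval contains at most $\Xi=O(M^4)$ wrong times.

*Proof:* Let $1-\xi_t=\sum_a\sqrt{\theta_{s_t}(a)Q(a|x^t)}$. At a wrong time the two distributions are more than $\mu/8$ apart in total variation, so $\xi_t\ge\mu^2/128$. Over any fixed interval, the product of the factors

$$e^{\xi_t}\sqrt{Q(x_{t+1}|x^t)/\theta_{s_t}(x_{t+1})}$$

has mean at most $1$. Statement (E1) is that it is at most $e^\lambda$ for every interval. With (A5), this gives $\sum\xi_t\le\rho+\lambda$. ∎

Given a state $q$, call a signal time $t<n_*$ a *fault* if $s_t\ne q$.

*Lemma 4:* Suppose that a signal has at most $F$ faults, that $h\ge\max(9MF,32M^2\lambda)$, and that $h$ and the other parameters of the signal are at most $t_0<n_*$. Then its nonfaulty times before $n_*$ are covered by at most $Mh$ tracked intervals.

*Proof:* The times at which a given bin is flagged are stopping times. Statement (E2), from the Azuma–Hoeffding inequality, concerns each full bin of the first $K+1$ vertices. It says that the frequency of $a_0$ in the bin is within $\mu/8$ of the average of $\vartheta_{s_t}$ over its flagging times.

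We show by induction that there is a map $\psi$ from vertices to states that sends the root to $q$, respects all edges, and is one-to-one on labeled vertices, and that each vertex label is less than $\mu/4$ from $\vartheta_{\psi(v)}$. While this holds, a token placed at a nonfaulty time always sits at a vertex $v$ with $\psi(v)=s_t$. Hence $s_t=f(\psi(v),a)$ whenever bin $(v,a)$ is flagged, unless the flagging removed a token placed at a fault. The latter happens at most $F$ times.

The frequency in a full bin is thus within $\mu/8+F/h<\mu/4$ of $\vartheta_{f(\psi(v),a)}$. By separation, rule 1) picks the labeled vertex of that state if there is one, and creates it otherwise. This completes the induction. In particular, there are at most $K+1$ vertices.

Cut $[0,n_*)$ immediately before each time at which a bin is flagged or an edge is drawn. This gives at most $d(K+1)(h+1)+1\le Mh$ pieces. Within a piece, the token placed at the first nonfaulty signal time $u$ survives to the end, and the graph does not change. That graph belongs to $\mathcal L_u$, so the rest of the piece is tracked. ∎

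*Choice of scale.* Put

$$\omega=\frac1{400M^3\lambda(\Xi+1)}.$$

By Lemma 2 and Markov's inequality, there is a $W=O(\log M)$ such that

$$\sum_{s\ne s'}\Omega(s,s')\le\omega \tag{A6}$$

except on a set of $\theta$ of probability $\delta/2$. Assume (A6).

Let $r\ge W+1$ be such that every shape in the machine with at most $W+1$ vertices is $r$-simple. A path of volume less than $2^{W+1}$ visits at most $W+1$ states, so its type belongs to $\mathcal T_r$. Put

$$J'=16B^2\lceil1/\omega\rceil,\qquad J=KJ',\qquad U=2^r(J+1).$$

Then $U=2^{O(r)}M^{O(1)}$.

*Lemma 5:* No trigger with $t_0\ge U$ has its first $U$ times $t$ all less than $n_*$ and all such that $t-1$ or $t$ is wrong.

*Proof:* Suppose that one does. Its first $J$ windows end before $n_*$, and at least $J'$ of them start in the same state $s$. We find a filtered signal with few faults and then contradict Lemma 3.

*Step 1: The type.* The words at which $\mathrm{vol}_s$ first reaches $2^W$ form a complete finite prefix code. A type fixes the last transition, and hence the volume before the last symbol. So this code is a disjoint union of types $H\in\mathcal T_r$. In the same way, $\mathcal W(s,s')$ is a disjoint union of at most $B$ sets $T\cap T'$, where $T$ and $T'$ are types from $s$ and $s'$. Let $\mathcal C(H,s')$ be the corresponding cells of $H$, and put

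$$\Omega_H=\sum_{s'\ne s}\ \sum_{C\in\mathcal C(H,s')}\min\big(P_s(C),P_{s'}(C)\big).$$

No proper prefix of a word in $T\cap T'$ belongs to the code. Hence, as $H$ varies, the probabilities of the cells of $T\cap T'$ add up to the probability of $T\cap T'$, from either starting state. Both $P_s$ and $P_{s'}$ are constant on $T\cap T'$, and a minimum is at most a geometric mean. So (A6) gives $\sum_H\Omega_H\le\omega$.

The types with $P_s(H)\ge1/(2B)$ carry at least half of the probability. One of them therefore satisfies

$$\Omega_H\le2\omega P_s(H). \tag{A7}$$

Fix this $H$, and let $q$ be its final state from $s$. Put $D=\lfloor J'P_s(H)/4\rfloor$. Then $D\ge B/\omega$ and $JP_s(H)\le8KD$.

*Step 2: The filter accepts $D$ times.* Initially $\sum_C\beta(C)y(C)\le1/4$. By (4), each acceptance adds at most $1/(4D)$ to this sum, so it never exceeds $1/2$. Hence at least half of the words of $H$ satisfy (4) at all times.

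Since $P_s$ is constant on $H$, a window starting in $s$ is accepted with conditional probability at least $P_s(H)/2$ until the filter stops. Statement (E3) is that $J'$ such windows suffice for $D$ acceptances. By Chernoff's bound, it fails with probability at most $e^{-D/4}\le e^{-\lambda}$.

*Step 3: There are few faults.* A word in a cell $C$ can be accepted only while $y(C)<1$. Since $\ln(1+x)\ge x/(1+x)$, the number of accepted words in $C$ is at most

$$1+(1+4D\beta(C))\ln(4B)\le\lambda\big(2+JP_s(C)\big).$$

Statement (E4), again from Chernoff's bound, is that among the first $J$ windows at most $2JP_{s'}(C)+\lambda$ start in $s'$ and contain a word of $C$.

A fault comes from a window that starts in some $s'\ne s$ and whose word does not merge $s'$ with $s$. That word has a prefix in $\mathcal W(s,s')$, so it lies in a cell of $\mathcal C(H,s')$. Use the smaller of the two bounds for each cell, and then (A7). The number of faults is at most

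$$2\lambda KB+2\lambda J\Omega_H\le34\lambda K\omega D=:F.$$

*Step 4: The contradiction.* Take $h=\lceil306M^2\lambda\omega D\rceil$. All of $M,2^r,D,h$ are at most $U$, so Lemma 4 applies.

Between two successive signal times lie the start $t$ of the later window and also $t-1$. One of these is wrong. By Lemma 3, a tracked interval therefore contains at most $\Xi+1$ signal times. Consequently

$$D\le F+Mh(\Xi+1)\le341M^3\lambda(\Xi+1)\,\omega D<D,$$

which is impossible. ∎

*Counting the wrong times.* By Lemma 5, applied to the triggers consisting of all $t\ge t_0$, every run of consecutive wrong times in $[U,n_*)$ has length less than $U$.

Call a triple $(\ell,a,\ell')$ *legal* if $[\ell]$ and $[\ell']$ exist and $f([\ell],a)=[\ell']$. If an illegal triple occurs at $t$, then $t-1$ or $t$ is wrong. By Lemma 5, each illegal triple therefore occurs fewer than $U$ times in $[U,n_*)$. Every maximal run of wrong times, except possibly one beginning at $U$, begins with an illegal triple. There are at most $25dM^2$ triples, so the number of wrong times in $[U,n_*)$ is at most

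$$F_0=26dM^2U^2.$$

Put $h=t_0=9MF_0$. If $t_0<n_*$, apply Lemma 4 to the label signal of each $\ell$ for which $[\ell]$ exists. Each has at most $F_0$ faults, and together their nonfaulty times are all the right times in $[t_0,n_*)$. Cover the remaining times by singletons. If $t_0\ge n_*$, use singletons throughout. In either case, $[0,n_*)$ is partitioned into $(MU)^{O(1)}$ tracked intervals. By (A5),

$$\log\frac{P(x^n)}{Q(x^n)}\le2^{O(r)}M^{O(1)},\qquad n\le n_*. \tag{A8}$$

*The value of $r$.* For a planar machine, take $r=W+1=O(\log R)$. For an arbitrary machine, the shapes in question have at most $d(W+1)$ edges, so $r=O(\log R\,\log\log R)$ suffices.

For part b), let $f$ be uniformly random and $\delta=1/K$, so that $W=O(\log K)$. A shape with at least $b$ edges outside a spanning tree contains a spanning tree directed away from the root, together with exactly $b$ further edges. On at most $W+1$ vertices there are $2^{O(W)}(W+1)^b$ such graphs. Reveal the tree transitions first. If they lead to distinct states, each further edge has its prescribed target with probability $1/K$, independently. So the probability that any such graph occurs at any state is at most

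$$K\,2^{O(W)}\Big(\frac{W+1}{K}\Big)^b.$$

For a suitable constant $b$ and all large $K$, this is at most $1/K$. For the remaining maps, $r=O(\log K)$ suffices. Bounded $K$ is covered by c).

*Conclusion.* The true machine, started in $s_{n_*}$, belongs to $\mathcal L_{n_*}$. By (2) and (6), for $n>n_*$ and for every sequence, the symbols after time $n_*$ add at most

$$\frac{K(d-1)}2\log n+O(M)$$

to the left side of (A8). This proves the bound simultaneously for all $n$, with probability at least $1-1/n_*\ge1-2^{-K}$. On the complementary event, (A5) applied to single times bounds the contribution of the first $n_*$ symbols by $n_*\rho$. That adds at most $\rho$ to the mean, and (1) follows. ∎

*Note on attribution:* Inequality (2) is the Krichevsky–Trofimov bound. Its source is [14], rather than [8] as cited beside it.
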